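# CHIP Characterizes Linear Convergence of Projection Algorithms in All Euclidean Norms for Semialgebraic Convex Sets

Claude

*Autonomous unpublished manuscript*

Bounded linear regularity is the standard hypothesis for linear convergence of projection algorithms onto finitely many intersecting closed convex sets in Euclidean space. It is known to be strictly stronger than the strong conical hull intersection property (strong CHIP), which is strictly stronger than CHIP.

We prove that, for *semialgebraic* convex sets, cyclic projections converge linearly from every starting point and in every Euclidean norm if and only if the sets have CHIP. The main result is the necessity. If CHIP fails at $c$, then for a nonempty open set of norms some orbit tends to $c$ at the exact order $n^{-1/(k-2)}$, where $k>2$ is a growth exponent at $c$. No orbit with limit $c$ is slower, in any Euclidean norm. The proof covers polynomially bounded o-minimal structures, relaxed and parallel projections, and the proximal gradient method. Examples in $\mathbb R^3$ show that the equivalence fails for a single norm, and also for general convex sets.

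*Keywords:* CHIP, bounded linear regularity, cyclic projections, linear convergence, error bound, semialgebraic set

*2020 Mathematics Subject Classification:* Primary 90C25; Secondary 41A25, 52A20, 14P10

## 1. Introduction

Let $C_1,\dots,C_m$ be closed convex subsets of a Euclidean space $X$, with $C:=\bigcap_iC_i\neq\emptyset$. Three properties describe how well they intersect.

**"bounded linear regularity"** On each bounded set, $d(\cdot,C)\le\kappa\max_id(\cdot,C_i)$ for some $\kappa>0$.

**"strong CHIP"** $N_C(c)=\sum_iN_{C_i}(c)$ at each $c\in C$.

**"CHIP"** $T_C(c)=\bigcap_iT_{C_i}(c)$ at each $c\in C$.

They are related by

$$\text{bounded linear regularity}\Rightarrow\text{strong CHIP}\Rightarrow\text{CHIP},$$

and Bauschke, Borwein and Tseng [2] showed that neither arrow can be reversed. A principal reason for studying these properties is the speed of projection algorithms. Since the properties differ, one wants to know which of them linear convergence actually requires. The following is known.

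- Bounded linear regularity is sufficient [1].
- For two sets it is also necessary, if the orbits are required to have a locally common rate [12].
- Semialgebraic sets satisfy a Hölder error bound $d(\cdot,C)\le\kappa\max_id(\cdot,C_i)^\gamma$ on bounded sets. For $\gamma<1$ this gives the upper estimate $O(n^{-\gamma/(2-2\gamma)})$ [7, 8].
- Exact sublinear rates have been computed for special pairs of sets, one of which is a subspace [3, 15].

The three properties are unchanged by an invertible linear map or, equivalently, by a change of Euclidean norm. Any hypothesis with this invariance that guarantees linear convergence must guarantee it in every Euclidean norm.

*We prove that, for semialgebraic convex sets, CHIP is the weakest such hypothesis.*

We work with *tame* sets (Definition 2.10). These include the semialgebraic sets and the power cones of [2]. Sections 3–5 contain the following results.

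(i) Tame convex sets have CHIP if and only if cyclic projections converge linearly from every starting point in every Euclidean norm (Corollary 3.2).

(ii) At each point $c$ where tame convex sets fail CHIP, we determine the exact worst-case order of convergence to $c$, over all starting points and all Euclidean norms (Theorem 3.1).

(iii) The analogue of (i) holds for the proximal gradient method on tame convex functions (Corollary 3.3). The exact condition is strictly weaker than the usual error bound or quadratic growth hypothesis [10, 11].

(iv) Neither "tame" nor "in every Euclidean norm" can be dropped from (i) (Theorem 4.1).

(v) For any finite number of arbitrary closed convex sets and one fixed norm, bounded linear regularity is equivalent to a common linear rate on each bounded set of starting points (Theorem 5.1).

The sufficiency in (i) and (iii) and the upper estimate in (ii) adapt an idea of Rockafellar [17]. He observed that proximal point iterates approach their limit along the normal cone of the solution set, and derived a pointwise criterion for linear convergence. Bauschke, Krishan Lal and Wang [4] extended the observation to Fejér monotone sequences. We include this short argument for completeness.

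Our contribution is the converse. Its difficulty is that a slowly moving orbit may drift past the bad point and then converge linearly to a good one. We prevent this by a choice of norm and a fixed point argument. For a single fixed norm, we characterize linear convergence only in the special cases of Corollary 5.2.

The notation follows [16]. The space $X$ is finite-dimensional and has a reference Euclidean norm $|\cdot|$, in which all distances $d$ are measured. Algorithms run in a possibly different Euclidean norm $\|\cdot\|$, with inner product $\langle\cdot,\cdot\rangle$. Projections $P$, normal cones $N$ and orthogonal complements refer to $\|\cdot\|$ unless stated otherwise. The tangent cone $T_C(c):=\overline{\operatorname{cone}}(C-c)$ does not depend on the norm. We put

$$\operatorname{cond}\|\cdot\|:=\max_{|x|=1}\|x\|^2\Big/\min_{|x|=1}\|x\|^2,$$

and we topologize Euclidean norms as positive definite matrices.

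The *rate* of a sequence $x_n\to c$ is $\limsup_n\|x_n-c\|^{1/n}$. Convergence is *linear* if the rate is less than $1$. The symbol $\asymp$ means that each side is at most a constant multiple of the other.

## 2. A tool box

In this section and the next,

$$\boxed{g:X\to[0,+\infty]\text{ is convex and lower semicontinuous, and }C:=g^{-1}(0)\ne\emptyset.}$$

When sets $C_1,\dots,C_m$ are given, we always take

$$f:=\max_id(\cdot,C_i),\qquad g:=f^2,\qquad K(c):=\bigcap_iT_{C_i}(c).$$

Thus $T_C(c)\subseteq K(c)$, and CHIP at $c$ means equality.

### Fejér methods

**Definition 2.1.** A *Fejér method* for $g$ in the norm $\|\cdot\|$, with constants $0<a\le b$, is a sequence of continuous maps $A_n:X\to X$ such that

$$\|A_nx-y\|^2+a\,g(A_nx)\le\|x-y\|^2+b\,g(y)\qquad(x,y\in X,\ n\ge0).\tag{2.1}$$

Its *orbits* are the sequences $x_{n+1}=A_nx_n$.

It is essential below that (2.1) also holds for $y\notin C$.

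**Definition 2.2.** A *projection algorithm* is specified by an integer $q\ge1$, a number $\epsilon\in(0,1]$ and coefficients $\mu_{ij}\ge0$ ($1\le i\le m$, $j\ge0$) with $\sum_i\mu_{ij}\le2-\epsilon$. For every $i$ and $n$, we require $\mu_{ij}\ge\epsilon$ for some $j$ with $nq\le j<(n+1)q$. In a given norm, the maps of the algorithm are

$$A_n:=U_{(n+1)q-1}\cdots U_{nq},\qquad U_j:=I+\sum_i\mu_{ij}(P_{C_i}-I).$$

Cyclic projections, averaged projections and their relaxed versions are examples.

**Proposition 2.3.** *In every Euclidean norm, a projection algorithm is a Fejér method for $g=f^2$ with $b/a=48q^2\epsilon^{-3}\operatorname{cond}\|\cdot\|$.*

**Proof.** Put $\tilde f(y):=\max_i\|y-P_{C_i}y\|$. For one step $U_j$ at a point $x$, write $e_i:=x-P_{C_i}x$ and $\sigma:=\sum_i\mu_{ij}\|e_i\|^2$. The Cauchy–Schwarz inequality and the projection inequality give

$$\|U_jx-x\|^2\le(2-\epsilon)\sigma,\qquad\langle e_i,x-y\rangle\ge\|e_i\|^2-\|e_i\|\tilde f(y).$$

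Since $2\|e_i\|\tilde f(y)\le\frac\epsilon2\|e_i\|^2+\frac2\epsilon\tilde f(y)^2$, expanding the square yields

$$\|U_jx-y\|^2\le\|x-y\|^2-\tfrac\epsilon2\sigma+\tfrac4\epsilon\tilde f(y)^2.$$

Let $\Sigma$ be the sum of the $q$ values of $\sigma$ met in computing $A_nx$. Each intermediate point is within $\sqrt{2q\Sigma}$ of $A_nx$. For each $i$, one of these points is within $\sqrt{\Sigma/\epsilon}$ of $C_i$. Hence $\tilde f(A_nx)^2\le6q\Sigma/\epsilon$, and

$$\|A_nx-y\|^2+\tfrac{\epsilon^2}{12q}\tilde f(A_nx)^2\le\|x-y\|^2+\tfrac{4q}\epsilon\tilde f(y)^2.$$

Finally, $g\min_{|x|=1}\|x\|^2\le\tilde f^2\le g\max_{|x|=1}\|x\|^2$. □

**Fact 2.4.** *Suppose $\Phi=\Phi_1+\Phi_2$ has a minimizer, where $\Phi_1$ is convex with $L$-Lipschitz gradient and $\Phi_2$ is proper, convex and lower semicontinuous. Take gradients and proximal maps in $\|\cdot\|$. If $\tau>0$ and $\tau L\le1$, then the proximal gradient map $\operatorname{prox}_{\tau\Phi_2}\circ(I-\tau\nabla\Phi_1)$ defines a Fejér method for $g=\Phi-\min\Phi$, with $a=b=2\tau$.*

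**Proof.** See [5, Lemma 2.3] or [6, Lemma 3.5]. □

We call such a step size $\tau$ *admissible*.

**Proposition 2.5.** *Each orbit of a Fejér method converges to a point $R(x_0)\in C$, and $\|x_n-y\|$ is nonincreasing for every $y\in C$. The map $R$ is continuous.*

**Proof.** Taking $y\in C$ in (2.1) gives the monotonicity and $g(x_n)\to0$. So the orbit has a cluster point in $C$, and by monotonicity it converges to that point. For a second orbit $(x_n')$,

$$\|R(x_0')-R(x_0)\|\le\|x_n'-R(x_0)\|\le\|x_n'-x_n\|+\|x_n-R(x_0)\|.$$

Choose first $n$ large and then $x_0'$ close to $x_0$. □

### Directions and growth

The *limiting directions* of an orbit with limit $c$ are the cluster points of $(x_n-c)/\|x_n-c\|$. An orbit that reaches $c$ stays there and has none. Part (i) of the next result is the observation from [17, 4].

**Proposition 2.6.** *Suppose $c\in C$, and let $E:=T_C(c)\cap-T_C(c)$.*

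(i) *The limiting directions of an orbit with limit $c$ belong to $N_C(c)$, and hence not to $T_C(c)$.*

(ii) *There is $\delta>0$ such that $\|P_E(x-z)\|\le\|x-c\|/20$ whenever $\|x-c\|\le\delta$ and*

$$\|z-y\|\le\|x-y\|\quad\text{for all }y\in C.\tag{2.2}$$

**Proof.** Translate so that $c=0$. Let the pairs $(x_j,z_j)$ satisfy (2.2), with $0\ne x_j\to0$. Then $\|z_j\|\le\|x_j\|$, and $2\langle x_j-z_j,y\rangle\le\|x_j\|^2$ for $y\in C$. Hence $(x_j-z_j)/\|x_j\|$ is bounded, and its cluster points lie in $N_C(0)$. The choice $z_j=0$ gives (i). Since $N_C(0)\subseteq E^\perp$, part (ii) follows by contradiction. □

**Definition 2.7.** For $c\in C$ and $k\ge2$, let

$$h_k(c;v):=\liminf_{s\downarrow0,\ v'\to v}\frac{g(c+sv')}{s^k}.$$

We say that *$(G_k)$ holds at $c$* if $h_k(c;v)>0$ for every $v\notin T_C(c)$.

Unlike an error bound, this condition says nothing about points that approach $c$ tangentially to $C$.

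**Proposition 2.8.** *For sets $C_1,\dots,C_m$ and $c\in C$, put $f_c(v):=\max_id(v,T_{C_i}(c))$. Then $f(c+sv)/s$ decreases to $f_c(v)$ as $s\downarrow0$, uniformly for bounded $v$. In particular, $h_2(c;\cdot)=f_c^2$, and $(G_2)$ at $c$ is equivalent to CHIP at $c$.*

**Proof.** We have $d(c+sv,C_i)/s=d(v,(C_i-c)/s)$. As $s\downarrow0$, the sets $(C_i-c)/s$ increase, and their union is dense in $T_{C_i}(c)$. The convergence is locally uniform because distance functions are $1$-Lipschitz. The zero set of $f_c$ is $K(c)$. □

**Proposition 2.9.** *Suppose an orbit of a Fejér method has limit $c$, and $h_k(c;v)>0$ for each of its limiting directions $v$. This is the case if $(G_k)$ holds at $c$. Put $r_n:=\|x_n-c\|$. Then:*

(i) *There is $\gamma>0$ with $g(x_n)\ge\gamma r_n^k$ for all large $n$.*

(ii) *The convergence is linear if $k=2$, and $r_n=O(n^{-1/(k-2)})$ if $k>2$.*

**Proof.** That $(G_k)$ suffices follows from Proposition 2.6(i). We may assume that all $r_n>0$.

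(i): Otherwise some subsequence would produce a limiting direction $v$ with $h_k(c;v)=0$.

(ii): By (i) and (2.1), eventually $r_{n+1}^2+a\gamma r_{n+1}^k\le r_n^2$. This settles the case $k=2$. For $k>2$ and $t\le1$, it shows that $O(t^{2-k})$ indices satisfy $t/2<r_n\le t$. Summing over dyadic $t$ gives $n=O(r_n^{2-k})$. □

### Tame functions

**Definition 2.10.** Fix a polynomially bounded o-minimal structure on the real field [9]. A set is *tame* if it is definable in this structure. A function is *tame* if its epigraph is.

The reader may take "tame" to mean "semialgebraic". A larger structure of this kind contains all restricted analytic functions and all real power functions [14]. If the sets $C_i$ are tame, then so is $g=f^2$.

**Fact 2.11.**

(i) *A bounded tame function on $(0,1)$ has a limit at $0$.*

(ii) *Suppose $\phi:Y\times(0,1)\to(0,\infty)$ is tame. Then there is a finite set of real exponents such that, for each $y\in Y$, the quotient $\phi(y,s)/s^k$ has a finite positive limit as $s\downarrow0$ for one of these exponents $k$. The corresponding functions $s\mapsto s^k$ are tame. In the semialgebraic case the exponents are rational.*

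**Proof.** See [9, Section 4] and [14, Proposition 5.2]. □

**Proposition 2.12.** *Suppose $g$ is tame and $c\in C$. Then there is a least $k\ge2$ for which $(G_k)$ holds at $c$. We call it the* order *$k(c)$. If $k=k(c)>2$, then there is a closed convex set $D$ with the following properties.*

(i) *Each $v\in D$ is the limit, as $s\downarrow0$, of points $v_s$ with $g(c+sv_s)\le s^k$.*

(ii) *If $\Lambda>0$, $s_j\downarrow0$, $v_j\to v$ and $g(c+s_jv_j)\le(\Lambda s_j)^k$, then $v\in\Lambda D$.*

(iii) *$D$ properly contains $T_C(c)$, and its recession cone is $T_C(c)$.*

**Proof.** Let $c=0$ and $T:=T_C(0)$. If $T=X$, the order is $2$. Otherwise, for each closed ball $B$ disjoint from $T$, put

$$\phi_B(s):=\min\Big\{s^2,\ \min_{v\in B}g(sv)\Big\}>0.$$

This is a tame family, parametrized by the centre and radius of $B$. By Fact 2.11(ii), $\phi_B(s)\asymp s^{k_B}$ near $0$, and the exponents $k_B\ge2$ take finitely many values. Let $k$ be the largest. Every $v\notin T$ is the centre of such a ball, so $(G_k)$ holds.

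Suppose $k>2$, and take $B$ with $k_B=k$. By compactness, there are $\Lambda>0$, $s_j\downarrow0$ and $v_j\to\bar v\in B$ with $g(s_jv_j)\le(\Lambda s_j)^k$. Thus $h_{k'}(0;\bar v)=0$ for $k'<k$, and $k$ is minimal.

The sets $D_s:=\{v:g(sv)\le s^k\}$ are closed and convex, and they contain $0$. By Fact 2.11(i), $\lim_{s\downarrow0}d(v,D_s)$ exists for each $v$. This limit is a nonnegative convex Lipschitz function of $v$. Let $D$ be its zero set.

Property (i) is immediate. Property (ii) holds because $v_j/\Lambda\in D_{\Lambda s_j}$.

For (iii), note that $D$ contains $\operatorname{cone}(C)$ and hence $T$. It also contains $\bar v/\Lambda\notin T$. If $\mathbb R_+v\subseteq D$, then (i) applied to $tv$ gives $h_k(0;v)\le t^{-k}$ for all $t>0$. By $(G_k)$, we get $v\in T$. □

### A trap

The next result produces all our slow orbits. It confines an orbit to a union of balls whose centres have small values of $g$. The starting point is found topologically, in the spirit of Ważewski's method for differential equations.

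**Proposition 2.13.** *Suppose $0\in C$ and a Fejér method is given. Put $E:=T_C(0)\cap-T_C(0)$ and $\pi:=P_{E^\perp}$. Suppose $S\subseteq X\setminus\{0\}$ has $0$ in its closure, and every $p\in S$ close enough to $0$ satisfies:*

(a) *$b\,g(p)\le\|p\|^2/8$;*

(b) *$\|p-y\|\ge\|p\|/2$ for all $y\in C$;*

(c) *if $y\in X$, $\|y-p\|\le\|p\|/2$ and $a\,g(y)\le b\,g(p)$, then $\|\pi y-p'\|\le\|p'\|/8$ for some $p'\in S$.*

*Then every neighbourhood of $0$ contains an orbit that converges to $0$ and has the following properties.*

(i) *If $k>2$ and $g(p)=O(\|p\|^k)$ as $p\to0$ in $S$, then $\liminf_nn^{1/(k-2)}\|x_n\|>0$.*

(ii) *If $j\ge1$ is an integer and $jb\,g(p)\le\|p\|^2/8$ for all $p\in S$ near $0$, then the rate is at least $(2/5)^{1/j}$. In particular, the rate is $1$ if $g(p)=o(\|p\|^2)$ on $S$.*

**Proof.** Take $\delta>0$ as in Proposition 2.6(ii), and so small that (a)–(c) hold for $\|p\|\le2\delta$. It can be chosen arbitrarily small.

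*Claim 1: There are $p_0\in S$ and an orbit with $\|x_0\|\le\delta$, $\|x_0-p_0\|\le\|p_0\|/4$, and*

$$\|P_Ex_n\|\le\|x_n\|/20\quad\text{for all }n.\tag{2.3}$$

Pick $p\in S$ with $\|p\|\le\delta/2$, and put $\bar p:=\pi p$. By (c) with $y=p$, there is $p_0\in S$ with $\|\bar p-p_0\|\le\|p_0\|/8$. Let

$$W:=\{w\in E:\|w\|\le\|\bar p\|/10\}.$$

By Propositions 2.5 and 2.6(ii), the map

$$w\mapsto P_E\big(\bar p+w-R(\bar p+w)\big)$$

is continuous on $W$, and its values have norm at most $\|\bar p+w\|/20\le\|\bar p\|/10$. By Brouwer's theorem it has a fixed point $w\in W$. The point $x_0:=\bar p+w$ then satisfies $P_ER(x_0)=0$, $\|x_0\|\le\delta$, and

$$\|x_0-p_0\|\le\left(\tfrac18+\tfrac9{80}\right)\|p_0\|\le\tfrac14\|p_0\|.$$

Since $\|x_n\|\le\|x_0\|$, Proposition 2.6(ii) applies to $x=x_n$ and $z=R(x_0)$. This gives (2.3).

*Claim 2: For each $n$ there is $p_n\in S$ with $\|x_n-p_n\|\le\|p_n\|/4$.*

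Write $r_n:=\|x_n\|$, and suppose $p_n$ has been found. Then

$$\tfrac34\|p_n\|\le r_n\le\tfrac54\|p_n\|,\tag{2.4}$$

so $\|p_n\|\le2\delta$ and (a)–(c) apply to $p_n$. Put $y:=x_{n+1}$.

*Case 1:* $a\,g(y)\ge b\,g(p_n)$. By (2.1), $\|y-p_n\|\le\|x_n-p_n\|$, and we take $p_{n+1}:=p_n$.

*Case 2:* $a\,g(y)<b\,g(p_n)$. By (2.1) and (a), $\|y-p_n\|^2\le\frac3{16}\|p_n\|^2$. So (c) supplies a point $p'$. By (2.3), $\|y\|\le\frac{20}{19}\|\pi y\|\le2\|p'\|$. Hence

$$\|y-p'\|\le\|\pi y-p'\|+\|P_Ey\|\le\left(\tfrac18+\tfrac1{10}\right)\|p'\|,$$

and we take $p_{n+1}:=p'$. This proves Claim 2.

By (b) and (2.4),

$$\|x_n-R(x_0)\|\ge\|p_n\|/4\ge r_n/5>0.$$

Therefore $x_n\to0$ and $p_n\to0$.

Iterating (2.1) gives $\|x_{n+j}-p_n\|^2\le\|p_n\|^2/16+jb\,g(p_n)$. Consequently,

$$jb\,g(p_n)\le\|p_n\|^2/8\quad\Longrightarrow\quad r_{n+j}\ge\tfrac12\|p_n\|\ge\tfrac25r_n.\tag{2.5}$$

This proves (ii).

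For (i), take a large index $l$, and let $n<l$ be the last index with $r_n>\frac52r_l$. By (a), we may use (2.5) with $j=1$, so $r_n\le\frac52r_{n+1}\le\frac{25}4r_l$. On the other hand, the conclusion of (2.5) fails for $j=l-n$. Hence

$$\|p_n\|^2<8lb\,g(p_n)=O(l\|p_n\|^k).$$

Since $\|p_n\|\le\frac{25}3r_l$, the numbers $l\,r_l^{k-2}$ are bounded away from $0$. □

## 3. Linear convergence in every norm ⇔ CHIP, for tame sets

We now assume that

$$\boxed{g\text{ is tame.}}$$

**Theorem 3.1.** *Suppose $c\in C$, and let $k:=k(c)$.*

(i) *In every Euclidean norm, every orbit of a Fejér method with limit $c$ converges linearly if $k=2$, and satisfies $\|x_n-c\|=O(n^{-1/(k-2)})$ if $k>2$.*

(ii) *Suppose $k>2$ and $\beta\ge1$. Then there is a nonempty open set of Euclidean norms in each of which every Fejér method with $b/a\le\beta\operatorname{cond}\|\cdot\|$ has orbits, starting arbitrarily close to $c$, with*

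$$\|x_n-c\|\asymp n^{-1/(k-2)}.$$

**Proof.** (i): This is Proposition 2.9.

(ii): Let $c=0$, $T:=T_C(0)$ and $E:=T\cap-T$. Take $D$ from Proposition 2.12, so that $D+E=D$. Fix $u\in D\setminus T$.

*Claim 1: There are a linear functional $\ell$ and a number $\rho>0$ such that $\ell(u)=1$, $\ell\le0$ on $T$, and*

$$v\in D,\ \ell(v)\ge0\quad\Longrightarrow\quad d(v,E)\le\rho.\tag{3.1}$$

Consider the cone of linear functionals that are nonpositive on $T$. One of them is positive at $u$. Hence the relative interior of this cone contains a functional $\ell$ with $\ell(u)=1$. It vanishes on $E$.

Conversely, suppose $v\in T$ and $\ell(v)=0$. Since $\ell$ is a relative interior point, all functionals in the cone vanish at $v$, and so $v\in E$.

Let $E'$ be any linear complement of $E$. By Proposition 2.12(iii), the closed convex set $\{v\in D\cap E':\ell(v)\ge0\}$ has recession cone $\{0\}$. It is therefore bounded. As $D+E=D$, this proves (3.1).

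We now choose the norms. Write $|\ell|$ for the dual reference norm. For $0<\eta\le|\ell|$, put

$$\Lambda:=\left(\frac{9\beta|\ell|^2}{4\eta^2}\right)^{1/k}.$$

Because $k>2$, we have $\eta\Lambda\to0$ as $\eta\downarrow0$. Fix $\eta$ so small that

$$\tfrac32\eta\rho(\Lambda+2)<\tfrac1{32}.\tag{3.2}$$

Consider the Euclidean norms satisfying

$$\max\{|\ell(x)|,\eta|x|\}<\|x\|<\tfrac32\max\{|\ell(x)|,\eta|x|\}\qquad(x\ne0).\tag{3.3}$$

They form an open set, which contains $\frac{21}{20}(\ell(x)^2+\eta^2|x|^2)^{1/2}$. Fix such a norm and a Fejér method as in the statement. By (3.3), $b/a\le\Lambda^k$.

Let $\pi:=P_{E^\perp}$ and $\bar u:=\pi u$. Then $\bar u\in D$ and $\ell(\bar u)=1$. Since $\|\pi x\|=\min_{e\in E}\|x-e\|$ and $\ell$ vanishes on $E$, (3.3) gives

$$\|\pi x\|\le\tfrac32\max\{|\ell(x)|,\eta\,d(x,E)\}.\tag{3.4}$$

In particular, $1\le\|\bar u\|\le\frac32$.

By Proposition 2.12(i), there are points $p_s$ with

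$$g(p_s)\le s^k\quad\text{and}\quad p_s/s\to\bar u\quad(s\downarrow0).$$

Put $S:=\{p_s:0<s\le s_0\}$, with $s_0$ so small that $s/2\le\|p_s\|\le2s$ throughout.

*Claim 2: $S$ satisfies the hypotheses of Proposition 2.13.*

We have $g(p)=O(\|p\|^k)$ on $S$, which gives (a).

For $y\in C$,

$$\|p_s-y\|\ge\ell(p_s-y)\ge\ell(p_s)=(1+o(1))s,$$

whereas $\|p_s\|/2\le(\frac34+o(1))s$. This gives (b).

Suppose (c) fails for pairs $(p_{s_j},y_j)$ with $s_j\downarrow0$. Passing to a subsequence, we may assume that $y_j/s_j\to v$, where $\|v-\bar u\|\le\|\bar u\|/2\le\frac34$. By (3.3), $t:=\ell(v)$ lies in $[\frac14,\frac74]$.

Moreover, $g(y_j)\le(b/a)s_j^k\le(\Lambda s_j)^k$. So $v\in\Lambda D$, by Proposition 2.12(ii). Applying (3.1) to $v/\Lambda$ and to $\bar u$, we obtain $d(v-t\bar u,E)\le(\Lambda+2)\rho$. Since $\ell(v-t\bar u)=0$, it follows from (3.4) and (3.2) that

$$\|\pi v-t\bar u\|\le\tfrac32\eta\rho(\Lambda+2)<\tfrac1{32}\le\tfrac18\|t\bar u\|.$$

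But $p_{ts_j}/s_j\to t\bar u$. So $p':=p_{ts_j}$ fulfils the conclusion of (c) for large $j$. This contradiction proves Claim 2.

Proposition 2.13(i) now gives orbits with limit $0$ and $\liminf_nn^{1/(k-2)}\|x_n\|>0$. Part (i) supplies the matching upper estimate. □

**Corollary 3.2.** *Suppose $C_1,\dots,C_m$ are tame closed convex sets with a common point. Fix a projection algorithm, for instance cyclic projections. Then the following are equivalent.*

(i) *The sets have CHIP.*

(ii) *In every Euclidean norm, every orbit converges linearly.*

(iii) *In every Euclidean norm, every orbit converges faster than every negative power of $n$.*

(iv) *For every invertible linear map $L$ of $X$, every orbit for $L(C_1),\dots,L(C_m)$ in the reference norm converges linearly.*

*The implication (i)⇒(ii) does not need tameness.*

**Proof.** Propositions 2.3, 2.8 and 2.9 give (i)⇒(ii), and (ii)⇒(iii) is clear.

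If CHIP fails at $c$, then $k(c)>2$ by Proposition 2.8. Theorem 3.1(ii), with $\beta=48q^2\epsilon^{-3}$, shows that (iii) fails.

Finally, $L$ maps the orbits in the norm $|L\cdot|$ onto the orbits in (iv), and every Euclidean norm has this form. Hence (ii)⇔(iv). □

**Corollary 3.3.** *Suppose $\Phi=\Phi_1+\Phi_2$ is as in Fact 2.4, and $\Phi$ is tame. Let $C:=\operatorname{argmin}\Phi$. Then the following are equivalent.*

(i) *For all $c\in C$ and $v\notin T_C(c)$,*

$$\liminf_{s\downarrow0,\ v'\to v}\frac{\Phi(c+sv')-\Phi(c)}{s^2}>0.$$

(ii) *In every Euclidean norm and for every admissible step size, all proximal gradient orbits converge linearly.*

(iii) *In every Euclidean norm there is an admissible step size for which all proximal gradient orbits converge linearly.*

**Proof.** Condition (i) says that $g=\Phi-\min\Phi$ has order $2$ at every point of $C$. Apply Fact 2.4 and Theorem 3.1 with $\beta=1$. □

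**Remark 3.4.** Geometrically, $D$ is the limiting shape of the sublevel sets of $g$ at $c$. Modulo $E$, the functional $\ell$ cuts a bounded cap from $D$. The new norm makes this cap a thin needle, and the orbit must slide down the needle to $c$. For projection algorithms, the change of norm also enlarges the relevant sublevel set, by a factor of order $\eta^{-2/k}$. The thinning by the factor $\eta$ outweighs this precisely when $k>2$, that is, when CHIP fails at $c$.

## 4. Linear convergence ⇏ CHIP, in general

In $\mathbb R^3$ with its standard reference norm, we take

$$\boxed{C_1:=\mathbb R^2\times\{0\},\qquad C_2:=\operatorname{epi}\varphi,\qquad\varphi(x,y):=\max\{\psi_\nu(x,y),\,-x,\,\chi(x,y)\}.}$$

Here $\nu\ge1$ is an integer,

$$\psi_\nu(x,y):=\max_{0\le t\le1}t^\nu(2tx-t^2-y),$$

and $\chi:\mathbb R^2\to\mathbb R$ is convex and nonpositive on $\mathbb R_+^2$. All orbits below are those of an arbitrary fixed projection algorithm.

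**Theorem 4.1.**

(i) *CHIP holds at every nonzero point of $C$.*

(ii) *Let $\chi=-y$. Then the sets are semialgebraic and have CHIP. However, an error bound $d(\cdot,C)\le\kappa f^\gamma$ near $0$ forces $\gamma\le2/(\nu+2)$.*

(iii) *Let $\nu=1$ and $\chi=-x-y$. Then the sets are semialgebraic and fail CHIP at $0$. In the standard norm, every orbit converges linearly. In some other Euclidean norm, an orbit satisfies $\|x_n\|\asymp1/n$.*

(iv) *Let $\nu=1$ and*

$$\chi(x,y)=\max_{0\le\theta\le1}\big(\max\{0,-\theta x-y\}\big)^{(3-\theta)/2}.$$

*Then CHIP fails at $0$, but every orbit converges linearly in every Euclidean norm.*

**Proof.** The function $\varphi$ is finite, convex and nonnegative. On bounded subsets of $\mathbb R^2\times\mathbb R$,

$$f(w,\zeta)\asymp\varphi(w)+|\zeta|.\tag{4.1}$$

The upper estimate for $f$ is clear. For the lower one, compare $(w,\zeta)$ with its nearest point in $C_2$. This gives $\varphi(w)\le|\zeta|+(L+1)\,d((w,\zeta),C_2)$, where $L$ is a Lipschitz constant of $\varphi$ on a suitable bounded set.

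By (4.1) and Proposition 2.8, for $(w,0)\in C$,

$$K(w,0)=\{v\in\mathbb R^2:\varphi(w+sv)=o(s)\}\times\{0\}.$$

We also record that

$$0\le\psi_\nu(w)\le\max_{t\ge0}t(3|w|-t^2)=2|w|^{3/2}.\tag{4.2}$$

(i): We have $C=Z\times\{0\}$, where

$$Z=\{(x,y):0\le x\le1,\ y\ge x^2\}\cup\{(x,y):x\ge1,\ y\ge2x-1\}.$$

In particular, $T_C(0)=\mathbb R_+^2\times\{0\}$. CHIP is clear at interior points of $Z$.

At a boundary point $w\ne0$, the cone $T_Z(w)$ is a half-plane. Also, $\varphi$ has a nonconstant affine minorant that vanishes at $w$. It is $-x$ if $w_1=0$, and otherwise the term $t=\min\{w_1,1\}$ of $\psi_\nu$. Thus $K(w,0)$ lies in a half-plane, and so it equals $T_Z(w)\times\{0\}$.

(ii): Since $\varphi\ge\max\{-x,-y\}$, CHIP also holds at $0$. For $0<s\le\frac12$,

$$f(s,0,0)\le\psi_\nu(s,0)\le(2s)^\nu s^2.$$

On the other hand, the tangent to the parabola at $(s,s^2)$ shows that $d((s,0,0),C)\ge s^2/2$. Let $s\downarrow0$.

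(iii): By (4.2), $K(0)=\{(x,y,0):x\ge0,\ x+y\ge0\}$, which is larger than $T_C(0)$. In the standard norm, $N_C(0)=\mathbb R_-^2\times\mathbb R$ meets $K(0)$ only at $0$. By Propositions 2.6(i), 2.8 and 2.9, orbits with limit $0$ converge linearly. By (i), so do all others.

We next show that $k(0)=3$. Let $v\notin T_C(0)$. If $v_3\ne0$ or $v_1<0$, then $h_2(0;v)>0$. Otherwise $v_2<0$, and the choice $t=(s|v_2|/2)^{1/2}$ in $\psi_1$, together with (4.1), gives $h_3(0;v)>0$. Finally, $g(s,-s,0)=O(s^3)$ by (4.2). So $k(0)=3$, and Theorem 3.1(ii) applies.

(iv): Consider the increasing family of cones

$$H_\theta:=\{(x,y,0):x\ge0,\ \theta x+y\ge0\},\qquad0\le\theta\le1.$$

Note that $H_0=T_C(0)$.

*Claim 1: Let $0<\theta\le1$. Then $h_{3-\theta}(0;v)>0$ for $v\notin H_\theta$, while $g(p)=o(|p|^{3-\theta})$ as $p\to0$ in $H_\theta$.*

If $v\notin H_\theta$, then $v_3\ne0$, or $v_1<0$, or $-\theta v_1-v_2>0$. In each case the first assertion follows from (4.1).

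Now let $p=(w,0)\in H_\theta$ with $|w|\le1$. The terms of $\chi(w)$ with parameter at least $\theta$ vanish. The term with parameter $\theta-\tau$, where $0<\tau\le\theta$, is at most

$$(\tau|w|)^{(3-\theta+\tau)/2}\le\tau|w|^{\tau/2}\,|w|^{(3-\theta)/2}.$$

Since $\sup_{0<\tau\le1}\tau|w|^{\tau/2}\to0$ as $w\to0$, the second assertion follows from (4.1) and (4.2).

Taking $\theta=1$ in Claim 1 gives $K(0)=H_1$. So CHIP fails at $0$.

Now fix any Euclidean norm and an orbit with limit $0$. Let $\Omega$ be the compact set of its limiting directions, and put $r_n:=\|x_n\|$.

*Claim 2: $\Omega\cap H_1=\emptyset$.*

Suppose not. By compactness there is a least $\theta_*$ with $\Omega\cap H_{\theta_*}\ne\emptyset$. Fix $v$ in this intersection. By Proposition 2.6(i), $\theta_*>0$.

Let $0<\theta<\theta_*$, $u\in H_\theta$ and $0<\xi<1$. By Claim 1 and Proposition 2.9(i), there is $\gamma>0$ with $g(x_i)\ge\gamma r_i^{3-\theta}$ for large $i$. Also, $g(r_nu)=o(r_n^{3-\theta})$.

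For large $n$, let $l>n$ be the first index with $r_l\le\xi r_n$. Then $a\,g(x_i)\ge b\,g(r_nu)$ whenever $n<i<l$. Summing (2.1) with $y=r_nu$ therefore gives

$$\|x_l-r_nu\|^2\le\|x_n-r_nu\|^2+b\,g(r_nu).$$

Divide by $r_n^2$, and let $n\to\infty$ along a subsequence with $x_n/r_n\to v$. We get $\|u\|-\xi\le\|v-u\|$.

Hence $\|u\|\le\|v-u\|$ for all $u\in\bigcup_{\theta<\theta_*}H_\theta$. This union is dense in $H_{\theta_*}$, so we may let $u\to v$. The result is $1\le0$, which proves Claim 2.

By Claim 2 and Propositions 2.8 and 2.9, the orbit converges linearly. By (i), so does every orbit with a nonzero limit. □

**Remark 4.2.** In (ii) every orbit converges linearly, although the best Hölder exponent can be made arbitrarily small. Thus the error bound exponent does not determine the worst asymptotic order of an orbit. For the same sets, $\Phi=\sum_id(\cdot,C_i)^2$ satisfies Corollary 3.3(i) but fails quadratic growth.

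Part (iii) shows that linear convergence of all orbits is not invariant under linear changes of coordinates.

In (iv) the growth exponent varies continuously with the direction, which Fact 2.11(ii) forbids for tame sets. The sets in (iv) are definable in the real exponential field, which is o-minimal [19]. So o-minimality without polynomial boundedness is not enough for Corollary 3.2. In fact, every o-minimal structure on the real field that is not polynomially bounded defines the exponential function [13], and hence contains this example.

## 5. Equivalences in a fixed norm

Finally, we drop tameness and assume that

$$\boxed{C_1,\dots,C_m\text{ are closed and convex, }C\ne\emptyset,\text{ and one norm and one projection algorithm are fixed.}}$$

We may take this norm as the reference norm. Put $M:=\operatorname{span}(C-C)$. Call $c\in C$ *smooth* if $T_C(c)=\{v\in M:\langle u_c,v\rangle\le0\}$ for some unit vector $u_c\in M$.

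For alternating projections onto two sets, the necessity in part (ii) below is due to Luke, Teboulle and Thao [12]. The sufficiency is classical [1].

**Theorem 5.1.**

(i) *If every orbit converges linearly, then CHIP holds on $\operatorname{ri}C$ and at every smooth point. Moreover, $K(c)\subseteq M$ for all $c\in C$.*

(ii) *The sets are boundedly linearly regular if and only if, for each bounded set of starting points, the supremum of the rates is less than $1$.*

**Proof.** (i): Fix $z\in\operatorname{ri}C$, so that $T_C(z)=M$.

*Claim 1: $K(z)=M$.*

Suppose not, and translate so that $z=0$. Since $K(0)+M=K(0)$, the set $S:=(K(0)\cap M^\perp)\setminus\{0\}$ is nonempty. We check the hypotheses of Proposition 2.13, where now $E=M$.

By Proposition 2.8, $g(p)=o(\|p\|^2)$ on $S$. This gives (a). Condition (b) follows from $C\subseteq M$.

Suppose (c) fails for pairs $(p_j,y_j)$ with $p_j\to0$. We may assume that $p_j/\|p_j\|\to u$ and $y_j/\|p_j\|\to v$. Since $f(y_j)=o(\|p_j\|)$, we have $v\in K(0)$. Since $\|\pi v-u\|\le\frac12$, we have $\pi v\in S$. Then $p':=\|p_j\|\pi v$ fulfils (c) for large $j$, a contradiction.

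Proposition 2.13(ii) now gives an orbit of rate $1$, contrary to hypothesis. Claim 1 follows.

The function $f_z$ is invariant under translation by $M$, and by Claim 1 it is positive on the unit sphere of $M^\perp$. Hence there is $\kappa>0$ with

$$f(x)\ge f_z(x-z)\ge\kappa\,d(x,\operatorname{aff}C)\qquad(x\in X).\tag{5.1}$$

It follows that $K(c)\subseteq M$ for all $c\in C$.

At a smooth point $c$, put $\lambda(c):=f_c(u_c)$. Then

$$f_c(v)=\lambda(c)\max\{0,\langle u_c,v\rangle\}\qquad(v\in M).\tag{5.2}$$

So CHIP at $c$ is equivalent to $\lambda(c)>0$.

*Claim 2: Suppose $c$ is smooth, $j\ge32/(a\kappa^2)$ is an integer, and $8bj\lambda(c)^2<1$. Then orbits of rate at least $(2/5)^{1/j}$ start arbitrarily close to $c$. If $\lambda(c)=0$, there is an orbit of rate $1$.*

Translate so that $c=0$, and let $S:=\{su_c:s>0\}$. For small $s$ we have $jb\,g(su_c)\le s^2/8$, which gives (a). Condition (b) holds because $u_c\in N_C(0)$.

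Suppose $\|y-su_c\|\le s/2$ and $a\,g(y)\le b\,g(su_c)$. Then $t:=\langle u_c,y\rangle\ge s/2$, and (5.1) gives

$$\|\pi y-tu_c\|=d(y,M)\le\frac{s}{\kappa\sqrt{8aj}}\le\frac s{16}\le\frac t8.$$

So (c) holds, and Claim 2 follows from Proposition 2.13(ii). Its last assertion completes the proof of (i).

(ii): Suppose the sets are boundedly linearly regular. Orbits that start in a given bounded set stay in a bounded set, on which $g\ge\gamma\,d(\cdot,C)^2$ for some $\gamma>0$. By (2.1),

$$(1+a\gamma)\,d(x_{n+1},C)^2\le d(x_n,C)^2.$$

Also $\|x_n-R(x_0)\|\le2d(x_n,C)$. So the rates are at most $(1+a\gamma)^{-1/2}$.

Conversely, assume the condition on the rates. Then (5.1) and Claim 2 are available. Let $B$ be a closed ball with centre $z$ and radius $\rho$. By Claim 2, there is $\lambda>0$ with $\lambda(c)\ge\lambda$ at all smooth $c\in B$. Choose $\delta>0$ such that $z+v\in C$ whenever $v\in M$ and $\|v\|\le\delta$.

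For $x\in(B\cap\operatorname{aff}C)\setminus C$, let $c$ be the point where the segment $[z,x]$ leaves $C$. The gauge of $C-z$ is differentiable on a dense subset of $M$ [16, Theorem 25.5], so $c$ is smooth for a dense set of such $x$. In that case $\langle u_c,c-z\rangle\ge\delta$, and (5.2) gives

$$f(x)\ge f_c(x-c)\ge\lambda\langle u_c,x-c\rangle\ge\frac{\lambda\delta}\rho\|x-c\|\ge\frac{\lambda\delta}\rho\,d(x,C).$$

By continuity, $f\ge(\lambda\delta/\rho)\,d(\cdot,C)$ on all of $B\cap\operatorname{aff}C$.

For arbitrary $x\in B$, let $x':=P_{\operatorname{aff}C}\,x\in B$. By (5.1), $\|x-x'\|\le f(x)/\kappa$, and so $f(x')\le(1+1/\kappa)f(x)$. Therefore

$$d(x,C)\le\left(\frac1\kappa+\frac\rho{\lambda\delta}\Big(1+\frac1\kappa\Big)\right)f(x).\qquad\square$$

Following Roshchina and Tunçel [18], a closed convex set $Y$ is *tangentially exposed* if $T_Y(y)\cap\operatorname{span}(F-y)=T_F(y)$ for every face $F$ of $Y$ and every $y\in F$. Polyhedra and the positive semidefinite cone are examples.

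**Corollary 5.2.** *In each of the following cases, every orbit in the fixed norm converges linearly if and only if the sets have CHIP.*

(i) *Every relative boundary point of $C$ is smooth.*

(ii) *$\dim X\le2$.*

(iii) *Every $C_i$ is tangentially exposed.*

**Proof.** CHIP is sufficient by Propositions 2.8 and 2.9. Assume that every orbit converges linearly.

(i): Apply Theorem 5.1(i).

(ii): If $\dim C\le1$, then case (i) applies. Otherwise the interiors of the sets meet, and CHIP holds by [16, Corollary 23.8.1].

(iii): Let $z\in\operatorname{ri}C$, and let $F_i$ be the face of $C_i$ with $z\in\operatorname{ri}F_i$. Then $C=\bigcap_iF_i$. For $c\in C$, Theorem 5.1(i) gives $K(c)\subseteq M\subseteq\operatorname{span}(F_i-c)$. Hence $K(c)\subseteq\bigcap_iT_{F_i}(c)$. The last set is $T_C(c)$ by [16, Corollary 23.8.1], because the relative interiors of the $F_i$ meet. □

**Remark 5.3.** By Corollary 5.2(ii), the examples in Theorem 4.1(iii) and (iv) lie in a space of the smallest possible dimension.

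The two pairs of cones in $\mathbb R^4$ constructed in [2] have CHIP but are not boundedly linearly regular. For them, in every Euclidean norm, each orbit converges linearly, while the rates on some bounded set of starting points come arbitrarily close to $1$.
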